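\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\card}[1]{\left|#1\right|}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Extractive Contest Design on Arbitrary Domains of Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A designer must award a prize to one of $n$ contestants, who have linear effort costs and know one another's values. The designer knows only that the value tuple lies in a given domain. We characterize the domains on which some contest success function (CSF) makes the aggregate effort exactly equal to the highest value. Call a contestant the sole leader if her value exceeds all the others. Extraction in every equilibrium is possible if and only if each contestant is the sole leader with at most one value and at least two contestants are never the sole leader. For extraction in some equilibrium, ``two'' becomes ``one,'' and one more condition is needed when $n=2$. The answers are the same for pure and mixed strategies. For $n\geq 3$, where our CSFs are discontinuous, we also characterize the positive Borel functions of the values that can be the equilibrium aggregate effort. For $n=2$, we derive in closed form the largest fraction of the highest value that can be guaranteed when only bounds on the ratio of the values are known.
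\end{abstract}

\noindent\textbf{Keywords:} contest success function; extraction of values; domain of values; mixed strategies; implementation

\noindent\textbf{JEL classification codes:} C72; D72; D82

\section{Introduction}\label{sec:intro}

In the contest model of \cite{Tullock1980}, a contest success function (CSF) converts efforts into winning probabilities. No CSF induces an equilibrium aggregate effort above the highest of the contestants' prize values. A designer who benefits from effort therefore wants to know when this bound can be reached.

\cite{Kawamori2020} studied this question without restricting the form of the CSF. He called a CSF \emph{extractive} if some pure-strategy Nash equilibrium reaches the bound, and \emph{strictly extractive} if, in addition, all of them do. He settled three cases. If the designer knows that the value is common, a strictly extractive CSF exists. If she knows the value tuple, an extractive CSF exists, and a strictly extractive one exists unless there are exactly two contestants and their values differ. If she knows nothing, no extractive CSF exists. He left open whether these results survive mixed strategies, and what the designer can obtain when extraction fails.

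This paper allows the designer to have any information of the form ``the value tuple lies in $D$.'' We call $D$ the \emph{domain}, and we call a contestant the \emph{sole leader} if her value is strictly higher than all the others. Our main result is that a strictly extractive CSF on $D$ exists if and only if, within $D$, each contestant is the sole leader with at most one value and at least two contestants are never the sole leader. An extractive CSF exists if and only if the first condition holds, at least one contestant is never the sole leader, and, when there are two contestants, no common value in $D$ is below the value of the sole leader. Both characterizations hold for pure and for mixed strategies. The three cases above follow at once.

We then turn to domains on which extraction fails. With three or more contestants, we characterize the positive Borel functions of the value tuple that can be the aggregate effort in some equilibrium, and those that can be the aggregate effort in every equilibrium. With two contestants, we characterize the equilibrium outcomes by linear inequalities. We use these to solve the worst-case problem of a designer who knows only bounds on the ratio of the values. If neither value exceeds $H$ times the other, the largest fraction of the highest value that she can guarantee is
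\[
 \left(\frac{2H}{1+H}+2\ln\frac{1+H}{2}\right)^{-1}.
\]

Earlier work obtained extraction on particular domains. \cite{Glazer1993}, \cite{Nti2004} and \cite{Franke2018} did so for known values by using effort thresholds, and \cite{Michaels1988} did so for a common value. When the two highest values coincide, extraction occurs in mixed strategies in the all-pay auction \citep{Baye1996} and in related contests \citep{Alcalde2010}. We determine all domains on which it is possible.

Other work has studied designers who do not know the values. \cite{Bevia2022} optimized over CSFs with dominant strategies under several criteria for decisions under uncertainty. \cite{Mirrokni2009} compared the revenue of quasi-proportional auctions with the highest value. Losses that are logarithmic in the ratio of the values are familiar in that literature; see also the bound of Nguyen and Vojnovi\'c reported by \cite{Wen2015}. Our two-contestant formula gives the exact optimum over all CSFs and all mixed equilibria. Its proof uses the well-known fact that a two-player contest is strategically zero-sum in the sense of \cite{Moulin1978}. \cite{Sandomirskiy2026} give related uniqueness results for such contests.

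Our constructions for three or more contestants borrow from implementation theory. Checking one player against the agreement of the others, and removing unwanted equilibria by an integer game, are devices of the canonical mechanism in \cite{Maskin1999}. It is known that general mechanisms can approximate a wide range of objectives \citep{Matsushima1988,Abreu1991}, including full revenue \citep{Chen2010}. Here the objective must be met exactly, and a contestant's only message is the effort that she pays for. We use the folklore idea of hiding a message in the low-order digits of a number, in a form that leaves the sum of the efforts unchanged.

Section \ref{sec:model} sets up the model, Section \ref{sec:results} states the results, and Section \ref{sec:conclusion} summarizes them and notes their limits. The appendix contains the proofs.

\section{Model}\label{sec:model}

We use the model of \cite{Kawamori2020} and add mixed strategies. Let $N:=\{1,\dots,n\}$, $n\geq 2$, be the set of contestants. Let $X:=\mathbb R_{\geq0}^N$ be the set of effort tuples, $V:=\mathbb R_{>0}^N$ the set of value tuples, and $\Delta$ the set of probability distributions on $N$. Let $e_i$ be the $i$th unit vector. A CSF is a Borel function $f:X\to\Delta$; thus, the prize is always awarded.

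Given $f$ and $v\in V$, both known to the contestants, they choose efforts simultaneously. The utility of contestant $i$ from $x\in X$ is $f_i(x)v_i-x_i$. A mixed strategy is a Borel probability measure on $\mathbb R_{\geq0}$. For a tuple $\sigma$ of mixed strategies, let $x_i(\sigma)$ and $f_i(\sigma)$ be the expected effort and the winning probability of contestant $i$. The \emph{aggregate effort} is $\sum_{i\in N}x_i(\sigma)$. An equilibrium is a Nash equilibrium, possibly mixed unless we say otherwise.

For $v\in V$, let $m^v:=\max_{i\in N}v_i$ and $M^v:=\arg\max_{i\in N}v_i$. Let $\hat V:=\{v\in V\mid M^v=N\}$ be the set of common-value tuples. A \emph{domain} is any subset $D$ of $V$. Let
\[
 T_i^D:=\{v_i\mid v\in D,\ M^v=\{i\}\},\qquad S^D:=\{i\in N\mid T_i^D\neq\emptyset\}.
\]
Thus, $T_i^D$ is the set of values with which $i$ can be the sole leader, and $S^D$ is the set of possible sole leaders.

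\section{Results}\label{sec:results}

\subsection{Bound of aggregate effort and targets}

In every equilibrium, the aggregate effort is at most $m^v$. \cite{Kawamori2020} showed this for pure strategies, and the same argument covers mixed ones (Lemma \ref{lem:bound}).

\begin{definition}\label{def}
A \emph{target} on $D$ is a function $R:D\to\mathbb R$ with $0<R(v)\leq m^v$ for all $v\in D$. A CSF \emph{attains} $R$ if, at every $v\in D$, some equilibrium has aggregate effort $R(v)$. It \emph{strictly attains} $R$ if, in addition, at every $v\in D$, every equilibrium has aggregate effort $R(v)$. It is \emph{(strictly) extractive on $D$} if it (strictly) attains the target $v\mapsto m^v$.
\end{definition}

The definition has a \emph{pure reading}, in which only pure equilibria count, and a \emph{mixed reading}, in which all equilibria count. Propositions \ref{prop:extractive}--\ref{prop:targets} hold under either reading, and the CSFs constructed for them work under both at once. Under the pure reading, the necessity proofs do not use measurability of the CSF.

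\subsection{Extraction on arbitrary domains}

The first proposition describes the domains that admit an extractive CSF.

\begin{proposition}\label{prop:extractive}
Let $D\subseteq V$. Some CSF is extractive on $D$ if and only if
\begin{enumerate}[(i)]
\item $\card{T_i^D}\leq1$ for all $i\in N$;
\item $\card{S^D}\leq n-1$; and
\item if $n=2$, then $m^v\geq t$ for all $v\in D$ and all $t\in T_1^D\cup T_2^D$.
\end{enumerate}
\end{proposition}

\begin{remark}
When $n=2$ and $T_1^D=\{t\}$, the proof uses the CSF
\begin{equation}\label{eq:two}
 f_1(x)=\min\left\{1,\ \frac{x_1}{x_2+\sqrt{x_2^2+t^2}}\right\}.
\end{equation}
\end{remark}

Strict extraction requires one more contestant who is never the sole leader.

\begin{proposition}\label{prop:strict}
Let $D\subseteq V$. Some CSF is strictly extractive on $D$ if and only if $\card{T_i^D}\leq1$ for all $i\in N$ and $\card{S^D}\leq n-2$.
\end{proposition}

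\begin{remark}
If $D=\hat V$, then $S^D=\emptyset$, so strict extraction is possible. If $D=\{v\}$, then extraction is possible, and strict extraction is possible exactly when $n\geq3$ or $v\in\hat V$. If $D=V$, then (i) fails. This recovers the existence and nonexistence results of \cite{Kawamori2020} and shows that they hold in mixed strategies.
\end{remark}

\begin{remark}
Strict extraction can require little information. It suffices to know that the two highest values are equal. It also suffices to know $m^v$ and to be able to name two contestants who are not the sole leader. On the other hand, extraction is impossible for a designer who knows the list of values but not who holds which, provided that its highest entry is unique.
\end{remark}

The conditions have a simple origin. A sole leader must pay her whole value and win for certain. The price at which she wins against idle rivals can therefore serve only one of her values. She must also lose when nobody exerts effort, so somebody outside $S^D$ has to receive the prize in that event. If there is only one such contestant, he wins for free, and zero effort is an equilibrium at some tuple in $D$. The main work is to show that, for $n\geq3$, there is no other obstacle.

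\begin{remark}\label{rem:monotone}
For $n\geq 3$, one cannot in general require each $f_i$ to be nonincreasing in the rivals' efforts. Let $D=\{(1,1,3),(2,1,2),(1,2,2)\}$, which satisfies the conditions of Proposition \ref{prop:strict}, and let $f$ be extractive on $D$. By Lemma \ref{lem:bound} at $(2,1,2)$, we have $f_1(ye_3)=0$ for some $y\leq2$. Monotonicity would give $f_1(2e_3)=0$, and likewise $f_2(2e_3)=0$. However, the same lemma at $(1,1,3)$ gives $f_3(2e_3)\leq2/3$.
\end{remark}

\subsection{Three-or-more-contestant case}

We next consider general targets. For a target $R$ on $D$, let $D_0:=\{v\in D\mid R(v)=m^v\}$ be the set on which it demands extraction. Suppose that $\card{T_i^{D_0}}\leq1$ for all $i$. For $i\in S^{D_0}$, define $\bar v^i\in V$ by
\[
 \bar v^i_k:=\sup\{v_k\mid v\in D_0,\ M^v=\{i\}\}.
\]
For $v\in D_0$, let
\[
 U(v):=\begin{cases}
 \{w\in V\mid w_k=v_k \text{ for } k\in M^v,\ w_k\leq v_k\text{ for }k\notin M^v\}&\text{if }\card{M^v}\geq2,\\
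 \{w\in V\mid w_i\geq v_i,\ w_k\leq\bar v^i_k\text{ for }k\neq i\}&\text{if }M^v=\{i\}.
 \end{cases}
\]

Restrictions on a target come only from the tuples at which it demands extraction.

\begin{proposition}\label{prop:targets}
Let $n\geq3$, let $D$ be a Borel domain, and let $R$ be a Borel target on $D$.
\begin{enumerate}[(a)]
\item Some CSF attains $R$ if and only if $\card{T_i^{D_0}}\leq1$ for all $i$ and $\card{S^{D_0}}\leq n-1$.
\item Some CSF strictly attains $R$ if and only if $\card{T_i^{D_0}}\leq1$ for all $i$, $\card{S^{D_0}}\leq n-2$, and
\begin{equation}\label{eq:mono}
 R(w)=m^v\quad\text{for all }v\in D_0\text{ and }w\in D\cap U(v).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{remark}
Condition \eqref{eq:mono} is a form of the monotonicity condition of \cite{Maskin1999}: an equilibrium that extracts at $v$ remains an equilibrium throughout $U(v)$. If $D_0=\emptyset$, all the conditions hold, and the CSF in the proof has a unique equilibrium at each $v\in D$.
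\end{remark}

\begin{remark}
\cite{Kawamori2020} posed the problem of maximizing the expected aggregate effort under a prior $P$ on $V$, over CSFs and measurable selections of pure equilibria. Let $n\geq3$ and $\int m^v\,dP<\infty$. The selection in our proof is Borel, so the targets $(1-\varepsilon)m^v$ show that the supremum is $\int m^v\,dP$. It is a maximum if and only if $P$ is concentrated on a domain satisfying (i) and (ii) of Proposition \ref{prop:extractive}. Necessity follows from that proposition. For sufficiency, take a Borel such domain and use the target equal to $m^v$ on it and to $m^v/2$ elsewhere.
\end{remark}

\subsection{Two-contestant case}

With two contestants, any probability denied to one goes to the other. This restricts the designer much more. It also means that neither irregular CSFs nor mixed equilibria enlarge the set of outcomes that she can induce in some equilibrium.

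\begin{proposition}\label{prop:linear}
Let $n=2$, $D\subseteq V$, $\xi:D\to X$ and $p:D\to\Delta$. The following are equivalent.
\begin{enumerate}[(a)]
\item Under some CSF, at every $v\in D$, there is an equilibrium with expected efforts $\xi(v)$ and winning probabilities $p(v)$.
\item For all $v,w\in D$ and $i\in N$, we have $\xi_i(v)\leq p_i(v)v_i$ and
\begin{equation}\label{eq:cross}
 p_1(w)+\frac{\xi_1(v)-\xi_1(w)}{w_1}+p_2(v)+\frac{\xi_2(w)-\xi_2(v)}{v_2}\geq1.
\end{equation}
\item There is a CSF $f$, with each $f_i$ nondecreasing and concave in $x_i$, such that at every $v\in D$, $\xi(v)$ is a pure equilibrium and $f(\xi(v))=p(v)$.
\end{enumerate}
\end{proposition}

Thus, maximizing the expected or the worst-case aggregate effort over CSFs and equilibria is a linear program. We solve the worst-case program for a designer who knows only bounds on the ratio of the values. For $0<\ell\leq h<\infty$, let $V_{\ell h}:=\{v\in V\mid \ell\leq v_1/v_2\leq h\}$ and
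\[
 \omega(r):=\frac{\max\{1,r\}}{1+r},\qquad
 \alpha_{\ell h}:=\left(\omega(\ell)+\omega(h)+\int_\ell^h\frac{\omega(r)}{r}\,dr\right)^{-1}.
\]
Define the CSF $f^{\ell h}$ by $f_1^{\ell h}(0,0):=1/2$ and, for $x\neq0$,
\[
 f_1^{\ell h}(x):=\alpha_{\ell h}\int_0^{x_1/x_2}g(s)\,ds,\qquad
 g(s):=\begin{cases}
 \omega(\ell)/\ell&\text{if }s\leq\ell,\\
 \omega(s)/s&\text{if }\ell\leq s\leq h,\\
 h\,\omega(h)/s^2&\text{if }s\geq h.
 \end{cases}
\]
Here $x_1/0:=\infty$. Note that $\alpha_{\ell h}\int_0^\infty g(s)\,ds=1$.

\begin{proposition}\label{prop:ratio}
Let $n=2$ and $0<\ell\leq h<\infty$.
\begin{enumerate}[(a)]
\item Under $f^{\ell h}$, at every $v\in V_{\ell h}$, there is a unique equilibrium. It is pure, and its aggregate effort is $\alpha_{\ell h}m^v$.
\item Suppose that under some CSF, at every $v\in V_{\ell h}$, some equilibrium has aggregate effort at least $\alpha m^v$. Then $\alpha\leq\alpha_{\ell h}$.
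\end{enumerate}
\end{proposition}

\begin{remark}
For $\ell=1/H$ and $h=H$, we obtain the formula in the introduction. It equals $1$ at $H=1$, about $0.466$ at $H=2$, and about $0.191$ at $H=10$. It tends to $0$ as $H\to\infty$. Hence, with two contestants, no positive fraction of $m^v$ can be guaranteed on $V$.
\end{remark}

\begin{remark}
If the ratio is known but the scale is not, that is, $\ell=h$, then $\alpha_{\ell h}m^v=(v_1+v_2)/2$. This is the aggregate effort of the optimally biased all-pay auction \citep{Epstein2013}, so no CSF has a better guarantee than that auction in this case. For $\ell=h=1$, $f^{\ell h}$ is the serial CSF of \cite{Alcalde2007} with exponent one.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Table \ref{tab} collects the conditions for extraction. For $n\geq3$, they depend only on who can be the sole leader and with how many values.

\begin{table}[htbp]
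\centering
\begin{tabular}{|l|c|c|}\hline
Domain & Extractive & Strictly extractive\\\hline
All $\card{T_i^D}\leq1$, $\card{S^D}\leq n-2$ & yes & yes\\
All $\card{T_i^D}\leq1$, $\card{S^D}=n-1$, $n\geq3$ & yes & no\\
$S^D=\{i\}$, $T_i^D=\{t\}$, $n=2$ & iff $m^v\geq t$ on $D$ & no\\
Some $\card{T_i^D}\geq2$, or $S^D=N$ & no & no\\\hline
\end{tabular}
\caption{Existence of CSFs on a domain $D$, in pure or mixed strategies}\label{tab}
\end{table}

For $n\geq3$, our results describe the limits of unrestricted design. The CSFs are discontinuous, read efforts with infinite precision, and remove equilibria by leaving contestants without best responses. They are therefore subject to the criticism of \cite{Jackson1992}. Remark \ref{rem:monotone} shows that monotone CSFs extract on fewer domains, and we have not characterized those domains. For $n=2$, our CSFs are monotone, but we have not characterized the general targets that can be strictly attained.

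\appendix
\section*{Appendix}

\begin{lemma}\label{lem:bound}
Let $\sigma$ be an equilibrium under $f$ at $v$.
\begin{enumerate}[(a)]
\item For all $i$, $x_i(\sigma)\leq f_i(\sigma)v_i$, and $x_i\leq v_i$ almost surely. The aggregate effort is at most $m^v$.
\item If the aggregate effort is $m^v$, then every contestant has zero expected utility, and every $j\notin M^v$ has $f_j(\sigma)=0$ and $x_j=0$ almost surely.
\item If, in addition, $M^v=\{i\}$, then $\sigma$ is the pure tuple $v_ie_i$, and for all $y\geq0$ and $j\neq i$,
\[
 f_i(v_ie_i)=1,\qquad f_i(ye_i)\leq y/v_i,\qquad f_j(v_ie_i+ye_j)\leq y/v_j.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We follow the pure-strategy argument of \cite{Kawamori2020}. Zero effort yields nonnegative utility, and an effort above $v_i$ yields negative utility. This gives the first two claims, and hence
\[
 \sum_i x_i(\sigma)\leq\sum_if_i(\sigma)v_i\leq m^v.
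\]
Equality throughout gives (b). In (c), we have $x_i(\sigma)=v_i$ and $x_i\leq v_i$ almost surely, so $x_i=v_i$ almost surely. By (b), $f_i(v_ie_i)=1$. The two inequalities say that no deviation yields positive utility.
\end{proof}

\begin{lemma}\label{lem:necessity}
Let $n\geq2$, let $R$ be a target on any domain $D$, and fix either reading of Definition \ref{def}. If $f$ attains $R$, then $\card{T_i^{D_0}}\leq1$ for all $i$ and $\card{S^{D_0}}\leq n-1$. If $f$ strictly attains $R$, then moreover $\card{S^{D_0}}\leq n-2$ and \eqref{eq:mono} holds.
\end{lemma}

\begin{proof}
Write $S:=S^{D_0}$. If $t<t'$ both belonged to $T_i^{D_0}$, Lemma \ref{lem:bound}(c) would give $1=f_i(te_i)\leq t/t'$. Hence, for $i\in S$, we can write $T_i^{D_0}=\{t_i\}$, and
\begin{equation}\label{eq:axis}
 f_i(ye_i)\leq y/t_i\quad\text{for all }y\geq0.
\end{equation}
In particular, $f_i(0)=0$ for $i\in S$, so $S\neq N$.

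Now let $f$ strictly attain $R$. Suppose that $S=N\setminus\{k\}$. Then $f_k(0)=1$. Choose $i\in S$ with the smallest $t_i$, and $v\in D_0$ with $M^v=\{i\}$. For every $j\in S$, we have $v_j\leq t_i\leq t_j$, so by \eqref{eq:axis}, $j$ cannot gain by deviating from the tuple $0$. Neither can $k$. Thus, $0$ is a pure equilibrium at $v$, a contradiction. Hence, $\card S\leq n-2$.

For \eqref{eq:mono}, let $v\in D_0$ and $w\in D\cap U(v)$. Let $\sigma$ be an equilibrium at $v$ with aggregate effort $m^v$, pure under the pure reading. It suffices to show that $\sigma$ is an equilibrium at $w$.

Let $\card{M^v}\geq2$. The values of the contestants in $M^v$ are unchanged. Every other contestant still has utility zero by Lemma \ref{lem:bound}(b), and her utility from each deviation has not increased.

Let $M^v=\{i\}$, so that $\sigma=t_ie_i$. By \eqref{eq:axis} and $w_i\geq t_i$, a deviation to $y$ gives $i$ at most $w_i\min\{1,y/t_i\}-y\leq w_i-t_i$. For $j\neq i$, apply Lemma \ref{lem:bound}(c) at every tuple in $D_0$ at which $i$ is the sole leader. This gives $f_j(t_ie_i+ye_j)\leq y/\bar v^i_j\leq y/w_j$, so $j$ cannot gain either.
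\end{proof}

The next lemma allows us to specify only an upper bound, or \emph{cap}, on each winning probability.

\begin{lemma}\label{lem:caps}
Let $c:X\to[0,1]^N$ be Borel, with each $c_i$ continuous in $x_i$ and $\sum_ic_i(x)\geq1$ for all $x$. Let $G:=\{x\in X\mid\sum_ic_i(x)=1\}$. There is a CSF $f$ with the following property. For every $v\in V$, $\sigma$ is an equilibrium under $f$ if and only if $\sigma(G)=1$ and $\sigma$ is an equilibrium of the game with utilities $c_i(x)v_i-x_i$.
\end{lemma}

\begin{proof}
Define the rank of a rational effort as its denominator in lowest terms, and the rank of an irrational effort as $0$. Given $x$, order the contestants by decreasing rank, breaking ties by index. In this order, give each contestant $i$ the smaller of $c_i(x)$ and the probability not yet assigned. Because the caps sum to at least $1$, this defines a CSF $f$. We have $f\leq c$, and $f(x)=c(x)$ exactly when $x\in G$.

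Fix $i$ and $y\geq0$, and take distinct nonnegative rationals $y_k\to y$. Their ranks tend to infinity. Hence, for every $x_{-i}$, contestant $i$ comes first at $(y_k,x_{-i})$ for all large $k$, and $f_i(y_k,x_{-i})\to c_i(y,x_{-i})$. By dominated convergence and $f\leq c$, for every $\sigma$,
\[
 \sup_{y\geq0}\bigl(f_i(y,\sigma_{-i})v_i-y\bigr)=\sup_{y\geq0}\bigl(c_i(y,\sigma_{-i})v_i-y\bigr)=:\beta_i\in[0,v_i].
\]
Moreover,
\[
 f_i(\sigma)v_i-x_i(\sigma)\leq c_i(\sigma)v_i-x_i(\sigma)\leq\beta_i.
\]
Thus, $\sigma$ is an equilibrium under $f$ if and only if both inequalities are equalities for all $i$. The second equalities say that $\sigma$ is an equilibrium of the game with utilities $c_i(x)v_i-x_i$. Given these, expected efforts are finite, and the first equalities say that $f=c$ almost surely.
\end{proof}

The next lemma perturbs an effort tuple, without changing its sum, so that every positive effort reveals the value tuple.

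\begin{lemma}\label{lem:coding}
Let $B\subseteq V$ be Borel and $Y\subseteq\mathbb R_{>0}$ be finite. Let $a:B\to X$ and $\delta:B\to\mathbb R_{>0}$ be Borel, and suppose that each $a(v)$ has at least two positive coordinates. There is a Borel function $z:B\to X$ such that, for all $v,w\in B$ and $i\in N$,
\begin{enumerate}[(a)]
\item $z(v)$ has the same sum and the same support as $a(v)$, and $|z_i(v)-a_i(v)|<\delta(v)$;
\item $z_i(v)\notin Y$, and $z_i(v)=z_i(w)>0$ implies $v=w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbb T:=\mathbb R/\mathbb Z$. For $y\geq0$, let $L_i(y)$ be the limit of $k!\,y$ in $\mathbb T$ as $k\to\infty$ along $k\equiv i\pmod n$, whenever this limit exists. Choose an arc of $\mathbb T$ that contains none of the finitely many points $L_i(y)$ with $i\in N$ and $y\in Y$. Let $\psi$ be a Borel injection of $V$ into this arc.

Fix $v\in B$. Let $K$ be the least positive integer such that $1/K$ is smaller than $\delta(v)$ and than every positive coordinate of $a(v)$. Set $z^K:=a(v)$. For $k>K$, obtain $z^k$ from $z^{k-1}$ as follows. Let $i\in N$ satisfy $i\equiv k\pmod n$. If $a_i(v)=0$, change nothing. Otherwise, let $j$ be the smallest index other than $i$ with $a_j(v)>0$. Move from coordinate $j$ to coordinate $i$ the unique amount in $[0,1/k!)$ that makes $k!\,z_i^k=\psi(v)$ in $\mathbb T$.

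Because $\sum_{l>k}1/l!\leq1/(k\cdot k!)$, the sequence has a limit $z(v)$, and
\[
 |z_i(v)-z_i^k|\leq\frac1{k\cdot k!}\quad\text{for all }i\in N\text{ and }k\geq K.
\]
Every step is Borel in $v$, preserves the sum, and leaves the coordinates outside the support of $a(v)$ at zero. Taking $k=K$ therefore gives (a). If $a_i(v)>0$, then $k!\,z_i(v)$ is within $1/k$ of $\psi(v)$ for every $k>K$ with $k\equiv i\pmod n$. Hence, $L_i(z_i(v))=\psi(v)$, which gives (b).
\end{proof}

\begin{lemma}\label{lem:construction}
Let $n\geq3$, and let $R$ be a Borel target on a Borel domain $D$. Suppose that $\card{T_i^{D_0}}\leq1$ for all $i$ and $\card{S^{D_0}}\leq n-1$. Then there is a CSF under which every $v\in D$ has a pure equilibrium with aggregate effort $R(v)$. If, moreover, $\card{S^{D_0}}\leq n-2$ and \eqref{eq:mono} holds, then under this CSF every equilibrium at every $v\in D$ is pure and has aggregate effort $R(v)$.
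\end{lemma}

\begin{proof}
Write $S:=S^{D_0}$, and $T_i^{D_0}=\{t_i\}$ for $i\in S$. Let $B:=D\setminus\{v\in D_0\mid\card{M^v}=1\}$.

\emph{Step 1: plans.} For $v\in B\cap D_0$, let $a(v)$ divide $m^v$ equally among the members of $M^v$, and let $\delta(v):=1$. For $v\in D\setminus D_0$, let $r:=R(v)/m^v\in(0,1)$ and
\[
 p_i(v):=r\,\frac{\mathbf 1_{i\in M^v}}{\card{M^v}}+\frac{1-r}{n},\qquad
 a_i(v):=\frac{p_i(v)v_i}{\sum_jp_j(v)v_j}\,R(v).
\]
Because $\sum_jp_j(v)v_j>R(v)$, the number $\delta(v):=\min_i\bigl(p_i(v)v_i-a_i(v)\bigr)$ is positive. Apply Lemma \ref{lem:coding} with $Y=\{t_i\mid i\in S\}$ to obtain $z:B\to X$. For $v\in B\cap D_0$, let $p(v):=z(v)/m^v$.

A \emph{plan} is one of the following triples $(z,p,s)\in X\times\Delta\times V$:
\[
 (z(v),p(v),v)\quad\text{for }v\in B,\qquad (t_ie_i,e_i,\bar v^i)\quad\text{for }i\in S.
\]
The plan of $v\in D\setminus B$ is the one associated with its sole leader. The efforts in the plan of any $v\in D$ sum to $R(v)$. Every plan satisfies $z_k\leq p_ks_k$ for all $k$. By Lemma \ref{lem:coding}(b),
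\begin{equation}\label{eq:reveal}
 \text{two plans that give some contestant the same positive effort coincide.}
\end{equation}
It follows that, for each $k$, the tuple $z_{-k}$ determines the plan. Indeed, if $z_{-k}\neq0$, then \eqref{eq:reveal} applies. If $z_{-k}=0$, then $k\in S$ and $z=t_ke_k$.

\emph{Step 2: caps.} Say that $k$ is \emph{bound} at $x$ if $x_{-k}=z_{-k}$ for some plan $(z,p,s)$. In that case, let
\[
 c_k(x):=\min\left\{1,\ p_k+\frac{x_k-z_k}{s_k}\right\}.
\]
Otherwise, let $c_k(x):=1$. Then $c_k$ takes values in $[0,1]$, is continuous in $x_k$, and is positive whenever $x_k>0$. The map $v\mapsto z_{-k}(v)$ on $B$ is Borel and injective. By the Lusin--Souslin theorem, such a map has a Borel image and a Borel inverse. Hence, $c_k$ is Borel.

Let $Z$ be the set of effort tuples of plans. We evaluate $\sum_kc_k(x)$ in three cases.
\begin{itemize}
\item If $x\in Z$, everybody is bound by the same plan, and the sum is $\sum_kp_k=1$.
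\item If $x=0$, the bound contestants are exactly those in $S$, and their caps are zero. The sum is $n-\card S\geq1$.
\item Otherwise, choose $i$ with $x_i>0$. Suppose that two distinct contestants $j,k\neq i$ are bound. By \eqref{eq:reveal}, they are bound by the same plan. Then $x_{-j}=z_{-j}$ and $x_{-k}=z_{-k}$, so $x=z\in Z$, a contradiction. Because $n\geq3$, some contestant other than $i$ is therefore not bound. The sum is at least $1+c_i(x)>1$.
\end{itemize}
Thus, Lemma \ref{lem:caps} applies and yields a CSF $f$. We have $Z\subseteq G$, and $G=Z$ if $\card S\leq n-2$.

\emph{Step 3: equilibria in $Z$.} By Lemma \ref{lem:caps}, the tuple $z$ of a plan $(z,p,s)$ is an equilibrium at $w\in V$ if and only if, for each $k$, the effort $z_k$ maximizes
\[
 w_k\min\left\{1,\ p_k+\frac{y-z_k}{s_k}\right\}-y
\]
over $y\geq0$. This condition is equivalent to
\[
 \begin{cases}
 w_k=s_k&\text{if }z_k>0\text{ and }p_k<1,\\
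 w_k\leq s_k&\text{if }z_k=0\text{ and }p_k=0,\\
 w_k\geq s_k&\text{if }z_k>0\text{ and }p_k=1.
 \end{cases}
\]
No other case occurs in a plan. Hence, the plan of $v\in D\setminus D_0$ gives an equilibrium exactly at $w=v$, and the plan of $v\in D_0$ gives an equilibrium exactly at the tuples $w\in U(v)$. Because $v\in U(v)$, the first claim follows.

\emph{Step 4: no other equilibria.} Suppose that $\card S\leq n-2$ and \eqref{eq:mono} holds. Let $\sigma$ be an equilibrium at $w\in D$. By Lemma \ref{lem:caps}, $\sigma(Z)=1$. For each $k$, Fubini's theorem gives some $x_{-k}$ such that $\sigma_k$ assigns probability one to $\{y\mid(y,x_{-k})\in Z\}$. By Step 1, this set has at most one element. Thus, $\sigma$ is pure and is the effort tuple of the plan of some $v\in D$. By Step 3, either $w=v$, or $v\in D_0$ and $w\in U(v)$. In both cases, the aggregate effort $R(v)$ equals $R(w)$.
\end{proof}

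\begin{lemma}\label{lem:ratio}
Let $n=2$, $v\in V_{\ell h}$ and $r:=v_1/v_2$. The unique equilibrium under $f^{\ell h}$ at $v$ is $x^*:=\alpha_{\ell h}\,\omega(r)\,v$. Its aggregate effort is $\alpha_{\ell h}m^v$.
\end{lemma}

\begin{proof}
Write $f:=f^{\ell h}$ and $\alpha:=\alpha_{\ell h}$. The last claim follows from $\omega(r)(v_1+v_2)=m^v$.

Because $\omega(1/s)=\omega(s)$, the function $s\mapsto g(1/s)/s^2$ is the function $g$ associated with the interval $[1/h,1/\ell]$. Hence, exchanging the contestants turns $f$ into the CSF associated with that interval. Each statement below therefore also holds with the contestants exchanged.

The ratio $\omega(s)/s$ equals $1/(s(1+s))$ for $s\leq1$ and $1/(1+s)$ for $s\geq1$. Thus, $g$ is continuous and nonincreasing, and it is strictly decreasing on $[\ell,\infty)$. Against $x_2^*$, the marginal utility of contestant $1$ is $\alpha v_1g(x_1/x_2^*)/x_2^*-1$. It is nonincreasing in $x_1$, zero at $x_1^*$, and negative above $x_1^*$. Hence, $x_1^*$ is her largest best response. By symmetry, $x_2^*$ is the largest best response to $x_1^*$, and $x^*$ is an equilibrium.

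Let $\sigma$ be any equilibrium. Contestant $1$ maximizes, and contestant $2$ minimizes, the expectation of $\Phi(x):=f_1(x)-x_1/v_1+x_2/v_2$. Therefore,
\[
 \Phi(x^*)\leq\Phi(x_1^*,\sigma_2)\leq\Phi(\sigma)\leq\Phi(\sigma_1,x_2^*)\leq\Phi(x^*).
\]
All these terms are equal, so $x_1^*$ and $\sigma_2$ are best responses to each other. In particular, $x_2\leq x_2^*$ almost surely.

A positive best response $x_2$ to $x_1^*$ satisfies $\alpha v_2\,g(x_1^*/x_2)\,x_1^*/x_2^2=1$. Hence,
\[
 \frac{\partial f_1}{\partial x_1}(x_1^*,x_2)=\frac{x_2}{v_2x_1^*}.
\]
This equality also holds at $x_2=0$. Because $sg(s)\leq1$, we have $0\leq\partial f_1/\partial x_1\leq1/x_1$, so we may differentiate under the expectation. The first-order condition for $x_1^*$ against $\sigma_2$ is then $v_1x_2(\sigma)/(v_2x_1^*)=1$, that is, $x_2(\sigma)=x_2^*$. Thus, $x_2=x_2^*$ almost surely. By symmetry, $\sigma=x^*$.
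\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:extractive}]
\emph{Necessity.} Conditions (i) and (ii) follow from Lemma \ref{lem:necessity}. For (iii), we may assume that $n=2$, $S^D=\{1\}$ and $T_1^D=\{t\}$. Every $v\in D\setminus\hat V$ has $m^v=t$. Let $v\in D\cap\hat V$, and let $\sigma$ be an equilibrium at $v$ with aggregate effort $m^v$. Contestant $2$ has utility zero and could choose zero effort. Hence, $f_1(x_1,0)=1$ for $\sigma_1$-almost every $x_1$. By \eqref{eq:axis} and Lemma \ref{lem:bound}(a), $t\leq x_1\leq m^v$ almost surely.

\emph{Sufficiency for $n\geq3$.} Write $T_i^D=\{t_i\}$ for $i\in S^D$, and let
\begin{equation}\label{eq:star}
 D^*:=\{v\in V\mid\card{M^v}\geq2\}\cup\bigcup_{i\in S^D}\{v\in V\mid M^v=\{i\},\ v_i=t_i\}.
\end{equation}
This is a Borel domain that contains $D$, and $T_i^{D^*}=T_i^D$ for all $i$. Apply Lemma \ref{lem:construction} to the target $v\mapsto m^v$ on $D^*$.

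\emph{Sufficiency for $n=2$.} If $S^D=\emptyset$, then $D\subseteq\hat V=V_{11}$. Because $\alpha_{11}=1$, Lemma \ref{lem:ratio} applies. Otherwise, we may assume that $S^D=\{1\}$ and $T_1^D=\{t\}$. Let $f$ be given by \eqref{eq:two}. Let $v\in D$ and $m:=m^v$. Then $v_1=m\geq t$, and either $v_2=m$ or $m=t$. Let
\[
 x^*:=\left(\frac{m^2+t^2}{2m},\ \frac{m^2-t^2}{2m}\right).
\]
Its sum is $m$, and $f_1(y,x_2^*)=\min\{1,y/m\}$ for all $y\geq0$. Thus, both contestants have utility zero at $x^*$, and contestant $1$ cannot gain.

For a deviation $x_2$, let $\mu:=x_2+\sqrt{x_2^2+t^2}$, so that $x_2=(\mu^2-t^2)/(2\mu)$. If $\mu\leq x_1^*$, contestant $2$ never wins. Otherwise, her utility is at most
\[
 m\left(1-\frac{x_1^*}{\mu}\right)-\frac{\mu^2-t^2}{2\mu}=-\frac{(m-\mu)^2}{2\mu}\leq0.
\]
Hence, $x^*$ is an equilibrium.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:strict}]
Necessity follows from Lemma \ref{lem:necessity}. For sufficiency with $n=2$, we have $S^D=\emptyset$, so $D\subseteq V_{11}$ and Lemma \ref{lem:ratio} applies.

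For $n\geq3$, apply Lemma \ref{lem:construction} to the target $v\mapsto m^v$ on the domain $D^*$ in \eqref{eq:star}. We need to check \eqref{eq:mono}. Let $v\in D^*$ and $w\in D^*\cap U(v)$. If $\card{M^v}\geq2$, then $m^w=m^v$ by the definition of $U(v)$. If $M^v=\{i\}$, then $w_i\geq t_i\geq w_k$ for all $k\neq i$. If $w_i>t_i$, contestant $i$ would be the sole leader at $w$ with a value other than $t_i$, contrary to $w\in D^*$. Hence, $m^w=t_i=m^v$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:targets}]
Necessity is Lemma \ref{lem:necessity}, and sufficiency is Lemma \ref{lem:construction}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Statement (c) implies (a) directly.

Assume (a), and let $\sigma^v$ be the equilibrium at $v$. Lemma \ref{lem:bound} gives $\xi_i(v)\leq p_i(v)v_i$. At $w$, contestant $1$ can deviate to $\sigma_1^v$. At $v$, contestant $2$ can deviate to $\sigma_2^w$. Hence,
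\begin{align*}
 f_1(\sigma_1^v,\sigma_2^w)&\leq p_1(w)+\frac{\xi_1(v)-\xi_1(w)}{w_1},\\
 f_2(\sigma_1^v,\sigma_2^w)&\leq p_2(v)+\frac{\xi_2(w)-\xi_2(v)}{v_2}.
\end{align*}
Adding these inequalities gives \eqref{eq:cross}. Thus, (b) holds.

Assume (b). Let $C\subseteq\mathbb R_{\geq0}^3$ be the convex hull of $(1,0,0)$ and the points
\[
 \left(p_1(w)-\frac{\xi_1(w)}{w_1},\ \frac1{w_1},\ \xi_2(w)\right),\qquad w\in D.
\]
Let
\[
 f_1(x):=\inf\{a+bx_1\mid(a,b,y)\in C,\ y\leq x_2\},\qquad f_2:=1-f_1.
\]
Then $0\leq f_1\leq1$. The function $f_1$ is nondecreasing and concave in $x_1$. Because $C$ is convex, it is nonincreasing and convex in $x_2$. It is separately continuous on the open quadrant and monotone on each axis, and hence Borel.

Fix $v\in D$. The point of $C$ associated with $v$ gives
\[
 f_1(x_1,\xi_2(v))\leq p_1(v)+\frac{x_1-\xi_1(v)}{v_1}.
\]
Next, consider the inequality $a+b\,\xi_1(v)\geq p_1(v)-(y-\xi_2(v))/v_2$. It holds at $(a,b,y)=(1,0,0)$ because $\xi_2(v)\leq p_2(v)v_2$. It holds at the other generating points by \eqref{eq:cross}. Being affine, it holds on $C$. Therefore,
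\[
 f_2(\xi_1(v),x_2)\leq p_2(v)+\frac{x_2-\xi_2(v)}{v_2}.
\]
At $x=\xi(v)$, the last two displays give $f(\xi(v))=p(v)$. They then show that neither contestant has a profitable deviation. Thus, (c) holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ratio}]
Part (a) is Lemma \ref{lem:ratio}. For (b), choose such an equilibrium at each $v\in V_{\ell h}$, with expected efforts $\xi(v)$ and winning probabilities $p(v)$. Let
\[
 a(v):=\frac{\xi_1(v)}{v_1},\qquad b(v):=\frac{\xi_2(v)}{v_2},\qquad W(v):=p_1(v)-a(v)+b(v).
\]
The inequalities in Proposition \ref{prop:linear}(b) become
\begin{gather}
 b(v)\leq W(v)\leq1-a(v),\label{eq:ir}\\
 W(w)-W(v)\geq a(v)\left(1-\frac{v_1}{w_1}\right)+b(w)\left(1-\frac{w_2}{v_2}\right).\label{eq:env}
\end{gather}
In particular, $a$, $b$ and $W$ take values in $[0,1]$.

Fix $\lambda>1$ and a partition $\ell=r_0<\dots<r_J=h$, with $J=0$ if $\ell=h$. For each $r$ in the partition, average $a$, $b$ and $W$ over the tuples $\lambda^k(r,1)$, $k=1,\dots,K$. Let $K\to\infty$ along a subsequence on which these finitely many averages converge. Denote the limits by $\bar a(r)$, $\bar b(r)$ and $\bar W(r)$. By boundedness, shifting $k$ by one does not change the limits.

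Apply \eqref{eq:env} to $\lambda^k(r,1)$ and $\lambda^{k+1}(r,1)$, in both orders, and average. We obtain
\[
 0\geq\bar a(r)\left(1-\frac1\lambda\right)+\bar b(r)(1-\lambda),\qquad
 0\geq\bar a(r)(1-\lambda)+\bar b(r)\left(1-\frac1\lambda\right).
\]
That is, $\bar a(r)\leq\lambda\bar b(r)$ and $\bar b(r)\leq\lambda\bar a(r)$. The assumed guarantee gives $r\bar a(r)+\bar b(r)\geq\alpha\max\{1,r\}$. Hence,
\begin{equation}\label{eq:lower}
 \min\{\bar a(r),\bar b(r)\}\geq\frac{\alpha\,\omega(r)}{\lambda}.
\end{equation}

Next, apply \eqref{eq:env} to $v=\lambda^k(r_{j-1},1)$ and $w=\lambda^k(r_j,1)$, and average:
\[
 \bar W(r_j)-\bar W(r_{j-1})\geq\bar a(r_{j-1})\,\frac{r_j-r_{j-1}}{r_j}.
\]
Summing over $j$ and using \eqref{eq:ir} and \eqref{eq:lower}, we have
\[
 1\geq\bar b(\ell)+\bar a(h)+\bar W(h)-\bar W(\ell)
 \geq\frac\alpha\lambda\left(\omega(\ell)+\omega(h)+\sum_{j=1}^J\omega(r_{j-1})\frac{r_j-r_{j-1}}{r_j}\right).
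\]
Letting $\lambda\to1$ and the mesh of the partition tend to zero gives $\alpha\leq\alpha_{\ell h}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abreu and Sen(1991)]{Abreu1991}
D. Abreu and A. Sen. Virtual implementation in Nash equilibrium. \emph{Econometrica}, 59:997--1021, 1991.

\bibitem[Alcalde and Dahm(2007)]{Alcalde2007}
J. Alcalde and M. Dahm. Tullock and Hirshleifer: A meeting of the minds. \emph{Review of Economic Design}, 11:101--124, 2007.

\bibitem[Alcalde and Dahm(2010)]{Alcalde2010}
J. Alcalde and M. Dahm. Rent seeking and rent dissipation: A neutrality result. \emph{Journal of Public Economics}, 94:1--7, 2010.

\bibitem[Baye et al.(1996)]{Baye1996}
M. R. Baye, D. Kovenock, and C. G. de Vries. The all-pay auction with complete information. \emph{Economic Theory}, 8:291--305, 1996.

\bibitem[Bevi\'a and Corch\'on(2022)]{Bevia2022}
C. Bevi\'a and L. C. Corch\'on. Contests with dominant strategies. \emph{Economic Theory}, 74, 2022.

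\bibitem[Chen et al.(2010)]{Chen2010}
J. Chen, A. Hassidim, and S. Micali. Robust perfect revenue from perfectly informed players. In \emph{Innovations in Computer Science}, pages 94--105, 2010.

\bibitem[Epstein et al.(2013)]{Epstein2013}
G. S. Epstein, Y. Mealem, and S. Nitzan. Lotteries vs.\ all-pay auctions in fair and biased contests. \emph{Economics and Politics}, 25:48--60, 2013.

\bibitem[Franke et al.(2018)]{Franke2018}
J. Franke, W. Leininger, and C. Wasser. Optimal favoritism in all-pay auctions and lottery contests. \emph{European Economic Review}, 104:22--37, 2018.

\bibitem[Glazer(1993)]{Glazer1993}
A. Glazer. On the incentives to establish and play political rent-seeking games. \emph{Public Choice}, 75:139--148, 1993.

\bibitem[Jackson(1992)]{Jackson1992}
M. O. Jackson. Implementation in undominated strategies: A look at bounded mechanisms. \emph{Review of Economic Studies}, 59:757--775, 1992.

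\bibitem[Kawamori(2020)]{Kawamori2020}
T. Kawamori. Extractive contest design. arXiv:2006.01808, 2020.

\bibitem[Maskin(1999)]{Maskin1999}
E. Maskin. Nash equilibrium and welfare optimality. \emph{Review of Economic Studies}, 66:23--38, 1999.

\bibitem[Matsushima(1988)]{Matsushima1988}
H. Matsushima. A new approach to the implementation problem. \emph{Journal of Economic Theory}, 45:128--144, 1988.

\bibitem[Michaels(1988)]{Michaels1988}
R. Michaels. The design of rent-seeking competitions. \emph{Public Choice}, 56:17--29, 1988.

\bibitem[Mirrokni et al.(2009)]{Mirrokni2009}
V. Mirrokni, S. Muthukrishnan, and U. Nadav. Quasi-proportional mechanisms: Prior-free revenue maximization. arXiv:0909.5365, 2009.

\bibitem[Moulin and Vial(1978)]{Moulin1978}
H. Moulin and J.-P. Vial. Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. \emph{International Journal of Game Theory}, 7:201--221, 1978.

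\bibitem[Nti(2004)]{Nti2004}
K. O. Nti. Maximum efforts in contests with asymmetric valuations. \emph{European Journal of Political Economy}, 20:1059--1066, 2004.

\bibitem[Sandomirskiy and Wincelberg(2026)]{Sandomirskiy2026}
F. Sandomirskiy and B. Wincelberg. Delegation in strategic environments and equilibrium uniqueness. arXiv:2602.21470, 2026.

\bibitem[Tullock(1980)]{Tullock1980}
G. Tullock. Efficient rent seeking. In J. M. Buchanan, R. D. Tollison, and G. Tullock, editors, \emph{Toward a Theory of the Rent-Seeking Society}, pages 97--112. Texas A\&M University Press, 1980.

\bibitem[Wen et al.(2015)]{Wen2015}
Z. Wen, E. Bax, and J. Li. Revenue-maximizing mechanism design for quasi-proportional auctions. arXiv:1504.08333, 2015.

\end{thebibliography}

\end{document}
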